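\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\Reg}{\mathcal{R}_{\log}}

\begin{document}
\title{Online Transfer Learning: A Short Proof of the Asymptotic Regret Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online transfer learning, a batch of source data assists the sequential prediction of target data. Wu, Manton, Aickelin and Zhu expressed the regret of the Bayesian mixture predictor as a conditional mutual information, and expanded it up to a vanishing error when the two tasks share some parameters. In this paper, we give a short, self-contained proof of that expansion. The classical route applies Laplace's method on events of high probability and then estimates the loss on their complements. We replace this analysis by one inequality that holds for all data. The proof covers any number of shared parameters and any relative growth of the two sample sizes, and it yields the Clarke--Barron formula along the way. Examples show that the original statement needs some hypotheses that were not printed with it. We make these explicit, and we identify the exact correction term when the global ones are dropped.
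\end{abstract}

\section{Introduction}
A basic question in transfer learning is how much the data from one task reduce the cost of learning another. Wu, Manton, Aickelin and Zhu \cite{wu2021} studied it for sequential prediction in parametric models (see also the extended version \cite{wu2023}). Their main result \cite[Theorem~4]{wu2021} expands the regret, a conditional mutual information (CMI), into a cost for the shared parameters, a cost for the target-specific parameters and a constant set by the prior.

That result is a two-sample form of the expansion of Clarke and Barron \cite{clarke1990}. The difficulty in such expansions is that the logarithm of the mixture must be approximated in expectation, and not only in probability. Clarke and Barron work on the intersection of three events, which control the posterior mass, the empirical Hessian and the score. They then prove rates for the three failure probabilities and bound the loss incurred on failure. Zhu \cite{zhu2020} gives a two-sample expansion for semi-supervised learning, with a sharper remainder, under exponential moment conditions and polynomially related sample sizes. A quicker argument by Jensen's inequality is also known \cite{clarke1990,lattimore2014}, but it gives only an upper bound and misses the constant by half the dimension.

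In this work, we avoid exceptional events altogether by using
\begin{equation}\label{eq:key}
\log(e^{x}+T)\le x+v+e^{-v}T\qquad (x,v,T\ge0),
\end{equation}
which holds because $e^x+T\le e^{x+v}(1+e^{-v}T)$. Here $e^x$ will bound the Gaussian part of the mixture, $T$ will be the rest, and $v$ will be a data-dependent penalty. The penalty is small under the true parameter and large under wrong ones, so a change of measure makes $\E[e^{-v}T]$ small.

The other ingredients are classical. The local rescaling is that of Le Cam and of Ibragimov and Has'minskii \cite{ibragimov1981}, and was applied to entropy risk in \cite{ghosal1997}. The penalty is built from the truncated score, like the tests in the Bernstein--von Mises theorem \cite[Lemma~10.3]{vaart1998}. Changing measure against a test goes back to Schwartz \cite{schwartz1965}, and \eqref{eq:key} is akin to the Donsker--Varadhan inequality. Writing a CMI as a difference of two divergences follows \cite{zhu2020}. Our contributions are the following.
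\begin{itemize}
\item We prove the expansion of \cite{wu2021} from Taylor's theorem, the law of large numbers, the central limit theorem and Hoeffding's inequality. We do not invoke the Clarke--Barron formula, posterior consistency or posterior normality.
\item The argument needs no rate for any failure probability. As a result, one moment of the Hessian suffices in place of two, and unbalanced sample sizes need no separate treatment.
\item We show that the statement in \cite{wu2021}, read literally, is false, and we justify each hypothesis that we add. With the local hypotheses alone, we give a necessary and sufficient condition for the formula to hold.
\end{itemize}

\section{Problem formulation and main results}
Let $\{P_\theta\}_{\theta\in\Lambda}$, $\Lambda\subseteq\R^d$, be a jointly measurable family of densities on $\mathcal Z$. The source and target parameters have $j$ coordinates in common, where $0\le j\le d$:
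\[
\theta_s=(\theta_c,\theta_{sr}),\qquad \theta_t=(\theta_c,\theta_{tr}),\qquad
\bt=(\theta_c,\theta_{sr},\theta_{tr})\in\R^{2d-j}.
\]
The index $a$ stands for $s$ or $t$, and the sample sizes are $n_s=m$ and $n_t=n$. Stars mark the true parameters, and $\E$ without a subscript is the expectation under them.

\begin{assumption}[Parametric Distributions]\label{asp:dist}
The samples $D_s^m=(Z_s^{(i)})_{i\le m}$ and $D_t^n=(Z_t^{(i)})_{i\le n}$ are independent. Each is i.i.d.\ with density $P_{\theta_a^*}$, where $\theta_a^*$ is an interior point of $\Lambda$.
\end{assumption}

Let $\omega$ be a prior density for $\bt$ that vanishes unless $\theta_s,\theta_t\in\Lambda$. Its marginals are $\omega(\theta_s)$ and $\omega(\theta_t)$. We put $\omega(\theta_t|\theta_s)=\omega(\bt)/\omega(\theta_s)$, which equals $1$ when $j=d$. The mixture strategy predicts with the conditionals of
$Q(D_s^m,D_t^n)=\int P_{\theta_s}(D_s^m)P_{\theta_t}(D_t^n)\,\omega(\bt)\,d\bt$.
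Its expected regret under the logarithmic loss is
\begin{equation}\label{eq:chain}
\Reg=\E\log\frac{P_{\theta_t^*}(D_t^n)}{Q(D_t^n|D_s^m)}
=\E\log\frac{P_{\bt^*}(D_s^m,D_t^n)}{Q(D_s^m,D_t^n)}-\E\log\frac{P_{\theta_s^*}(D_s^m)}{Q(D_s^m)} .
\end{equation}
By definition, this is the CMI $I(D_t^n;\Theta_t=\theta_t^*,\Theta_s=\theta_s^*|D_s^m)$ of \cite{wu2021}.

\subsection{Asymptotic Analysis of CMI}
We first state the local conditions. Write $H_\theta(z)=\nabla_\theta^2\log P_\theta(z)$.

\begin{assumption}[Parametric Condition]\label{asp:local}
For each $a$ there is a ball $B_a\subseteq\Lambda$ centered at $\theta_a^*$ on which, almost surely, $\theta\mapsto\log P_\theta(Z_a)$ is twice differentiable, with Hessian continuous at $\theta_a^*$. Moreover,
\[
\E\sup_{\theta\in B_a}\|\nabla\log P_\theta(Z_a)\|<\infty,\qquad
\E\sup_{\theta\in B_a}\|H_\theta(Z_a)\|<\infty .
\]
The Fisher information $F_a=-\E H_{\theta_a^*}(Z_a)$ is positive definite and, as usual, equals the second moment matrix of the score $\nabla\log P_{\theta_a^*}(Z_a)$.
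\end{assumption}

\begin{definition}[Proper Prior]\label{def:prior}
The prior is proper if $\omega(\bt)$ is positive and continuous at $\bt^*$, and $\omega(\theta_s)$ is positive and continuous at $\theta_s^*$.
\end{definition}

The next assumption keeps distant parameters from competing with the true one.

\begin{assumption}[Global Condition]\label{asp:global}
(i) For each $a$ and each $\delta>0$ there is a bounded measurable function $f$ from $\mathcal Z$ to some Euclidean space with
$\inf_{\|\theta-\theta_a^*\|\ge\delta}\|\E_\theta f-\E_{\theta_a^*}f\|>0$.
(ii) Either $\omega(\theta_t)$ is bounded near $\theta_t^*$, or the sample sizes satisfy $\log n=o(m)$.
\end{assumption}

On a separable metric space, (i) follows from the \emph{soundness} condition of \cite{clarke1990}, under which weak convergence of $P_\theta$ to $P_{\theta_a^*}$ forces $\theta\to\theta_a^*$. Indeed, some basic weak neighborhood of $P_{\theta_a^*}$ then excludes all $\theta$ with $\|\theta-\theta_a^*\|\ge\delta$, and such a neighborhood is defined by finitely many bounded functions.

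We begin with the scalar case, which corresponds to \cite[Theorem~3]{wu2021}. All proofs are in Section~\ref{sec:proofs}.

\begin{theorem}[Scalar Parameters]\label{thm:scalar}
Let $d=1$ and $j=0$. If Assumptions~\ref{asp:dist}--\ref{asp:global} hold and the prior is proper, then as $m,n\to\infty$,
\[
\Reg=\frac12\log\frac{nF_t}{2\pi e}+\log\frac1{\omega(\theta_t^*|\theta_s^*)}+o(1).
\]
\end{theorem}

For the general case, split $F_a$ along the common and the task-specific coordinates, and form the Schur complement:
\[
F_a=\begin{pmatrix}I_{ca}&M_a\\ M_a^T&I_a\end{pmatrix},\qquad
\Delta_a=I_{ca}-M_aI_a^{-1}M_a^T .
\]
An empty determinant equals $1$. The main result corresponds to \cite[Theorem~4]{wu2021}.

\begin{theorem}[General Parametrization]\label{thm:main}
Let $0\le j\le d$. If Assumptions~\ref{asp:dist}--\ref{asp:global} hold and the prior is proper, then $\Reg=\Psi(m,n)+o(1)$ as $m,n\to\infty$, where
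\[
\Psi(m,n)=\frac12\log\det\Big(\mathbf I_{j\times j}+\frac nm\Delta_t\Delta_s^{-1}\Big)
+\frac12\log\det(nI_t)+\frac{d-j}2\log\frac1{2\pi e}
+\log\frac1{\omega(\theta_t^*|\theta_s^*)} .
\]
\end{theorem}

\begin{remark}\label{rem:hyp}
The conclusion is exactly that of \cite{wu2021}, and our conditions on the Hessian envelope and the source marginal are weaker. The following hypotheses are not printed there, but none can simply be omitted.
\begin{itemize}
\item Continuity of $\omega$ at $\bt^*$. Otherwise $\omega(\theta_t^*|\theta_s^*)$ could be changed without changing $Q$.
\item Agreement of the two forms of the Fisher information. Otherwise the constant changes (Remark~\ref{rem:trace}).
\item Both parts of Assumption~\ref{asp:global}, and nonsingularity of the Fisher information. Section~\ref{sec:examples} gives a counterexample for each.
\end{itemize}
All but Assumption~\ref{asp:global}(ii), which concerns two samples, are standard conditions for the one-sample formula of \cite{clarke1990}.
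\end{remark}

\subsection{Posterior Concentration and the Exact Correction}
In place of a global hypothesis, \cite{wu2021} asserts that the posterior concentrates near the true parameters. The next result shows precisely what kind of concentration is needed. Let $U_a=\{\theta:\|\theta-\theta_a^*\|\le\delta\}$, and define the posterior masses
\[
\pi_s=Q(\Theta_s\in U_s\,|\,D_s^m),\qquad
\pi_{st}=Q(\Theta_s\in U_s,\Theta_t\in U_t\,|\,D_s^m,D_t^n).
\]

\begin{proposition}[No Global Condition]\label{prop:exact}
If Assumptions~\ref{asp:dist} and~\ref{asp:local} hold and the prior is proper, then for every sufficiently small $\delta>0$, as $m,n\to\infty$,
\begin{equation}\label{eq:exact}
\Reg=\Psi(m,n)+\E\log\frac{\pi_{st}}{\pi_s}+o(1).
\end{equation}
Thus the conclusion of Theorem~\ref{thm:main} holds if and only if $\E\log(\pi_{st}/\pi_s)\to0$. In particular, it holds if, for every $\eta\in(0,1)$,
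\[
\Pr(\pi_s<\eta)=o(1/\log m)\quad\text{and}\quad\Pr(\pi_{st}<\eta)=o(1/\log(mn)).
\]
\end{proposition}

The last condition is the two-sample analogue of the concentration hypothesis in \cite{clarke1990}.

\section{Examples}\label{sec:examples}
Each of the following models satisfies the hypotheses printed in \cite{wu2021} and violates the formula. We write $\varphi$ for the standard normal density.

\emph{Distant parameters must be distinguishable.}
Take $P_\theta=\mathcal N(\theta^2,1)$ on $\Lambda=\R$, with $j=0$, $\theta_s^*=2$, $\theta_t^*=1$ and $\omega(\bt)=\varphi(\theta_s)\varphi(\theta_t)$. Replacing both parameters by their absolute values leaves $Q$ unchanged and doubles $\omega(\theta_t^*|\theta_s^*)$. Theorem~\ref{thm:scalar} applies to the folded model on $[0,\infty)$. Hence the original model has $\Reg=\Psi(m,n)-\log2+o(1)$.

\emph{The target marginal matters when $n$ is very large.}
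Take $P_\theta=\mathcal N(\theta,1)$, with $j=0$, $\theta_s^*=1$, $\theta_t^*=0$ and
\[
\omega(\bt)=\tfrac12\varphi(\theta_s)\varphi(\theta_t)
+\tfrac18\,b(\theta_s)\,|\theta_t|^{-1/2}\,\mathbf 1\{0<|\theta_t|\le1\},
\]
where $b$ is a continuous density supported on $[2,3]$. The set $[2,3]\times[-n^{-1/2},n^{-1/2}]$ has prior mass at least $\frac12n^{-1/4}$. At each of its points, the divergence from the true law of the data is at most $2m+\frac12$. Restrict the joint mixture to this set, apply Jensen's inequality, and drop the last term of \eqref{eq:chain}. This gives $\Reg\le\frac14\log n+2m+2$. Along $n=\lceil e^{16m}\rceil$ we get $\Reg\le\frac38\log n+2$, whereas $\Psi(m,n)=\frac12\log n+O(1)$. So $o(m)$ cannot be relaxed to $O(m)$ in Assumption~\ref{asp:global}(ii).

\emph{The Fisher information must be nonsingular.}
The expression $\Psi$ already requires $I_s$, $\Delta_s$ and $I_t$ to be invertible, so only $\Delta_t$ is in question. Take $d=2$, $j=1$ and $P_\theta=\mathcal N(\nu(\theta),\mathbf I)$, where $\nu(x,y)=(xy,x^3,y)$. Let $\theta_s^*=(0,1)$ and $\theta_t^*=(0,0)$, and let $\omega$ be standard normal. Then $\Delta_t=0$ and $\Psi(m,n)=\frac12\log n+O(1)$. With $\zeta=n^{-1/2}\sum_iZ_t^{(i)}$,
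\[
\frac{Q(D_t^n)}{P_{\theta_t^*}(D_t^n)}
=\int e^{\sqrt n\,\nu^T\zeta-n\|\nu\|^2/2}\,\omega(\theta_t)\,d\theta_t
\le e^{\|\zeta\|^2}\iint e^{-n(x^6+y^2)/4}\,dx\,dy
=Ce^{\|\zeta\|^2}n^{-2/3}.
\]
By data processing, the joint divergence in \eqref{eq:chain} is at least $\frac23\log n-O(1)$. The source divergence is $\log m+O(1)$ by Lemma~\ref{lem:expansion} below. Along $n=m^{12}$ we obtain $\Reg\ge\frac7{12}\log n-O(1)$.

\section{Proofs}\label{sec:proofs}
The positive constants $c$ and $C$ may change from line to line. They do not depend on the sample sizes, on $\theta$, or on the quantities $K$ and $\varepsilon$ below. The score has mean zero, because $\theta\mapsto\E\log(P_\theta/P_{\theta_a^*})(Z_a)$ is maximal at $\theta_a^*$ and may be differentiated under the expectation.

\subsection{The Penalty}
\begin{lemma}\label{lem:penalty}
Under Assumptions~\ref{asp:dist}, \ref{asp:local} and~\ref{asp:global}(i), there is a statistic $V_a\ge0$ of sample $a$ such that $\E V_a\le C$ and, for all $\theta\in\Lambda$ and $0<\varepsilon\le1$,
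\[
\E_\theta\, e^{-\varepsilon V_a}\le C\psi_a(\theta),\qquad
\psi_a(\theta):=\exp\big(-c\varepsilon n_a\min\{\|\theta-\theta_a^*\|^2,1\}\big).
\]
\end{lemma}

\begin{proof}
Let $A$ be the set of $z$ at which the smoothness in Assumption~\ref{asp:local} holds and $\sup_{B_a}\|\nabla\log P_\theta(z)\|\le\beta$. Put $g=\mathbf 1_A\nabla\log P_{\theta_a^*}$. Since $\E[gg^T]\to F_a$ as $\beta\to\infty$, we can fix $\beta$ so that $\E[gg^T]$ is invertible. On $A$, the ratio $P_\theta/P_{\theta_a^*}$ has a uniformly bounded gradient in $B_a$. Hence $\E_\theta g=\E[gP_\theta/P_{\theta_a^*}]$ is differentiable at $\theta_a^*$, with Jacobian $\E[gg^T]$. For some $\delta_0>0$, therefore,
\begin{equation}\label{eq:localsep}
\|\E_\theta g-\E g\|\ge c\|\theta-\theta_a^*\|\qquad\text{whenever }\|\theta-\theta_a^*\|\le\delta_0 .
\end{equation}
Append to $g$ the function that Assumption~\ref{asp:global}(i) provides for $\delta_0$, and rescale affinely. This gives $f:\mathcal Z\to[0,1]^r$ whose mean $\mu(\theta)=\E_\theta f$ satisfies
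\[
\|\mu(\theta)-\mu(\theta_a^*)\|_\infty\ge c\min\{\|\theta-\theta_a^*\|,1\}\qquad(\theta\in\Lambda).
\]
Let $\bar f$ be the sample mean of $f$, and set
\[
V_a=n_a\|\bar f-\mu(\theta_a^*)\|_\infty^2,\qquad Y=n_a\|\bar f-\mu(\theta)\|_\infty^2 .
\]
By Hoeffding's inequality \cite{hoeffding1963}, an average of $N$ independent $[0,1]$-valued variables differs from its mean by more than $x$ with probability at most $2e^{-2Nx^2}$. Thus $\Pr_\theta(Y>y)\le2re^{-2y}$, and so $\E_\theta e^Y\le1+2r$. At $\theta=\theta_a^*$ we have $Y=V_a$, which gives the first claim. The second follows from
$V_a\ge\frac12n_a\|\mu(\theta)-\mu(\theta_a^*)\|_\infty^2-Y$.
\end{proof}

\subsection{Expansion of the Two Divergences}
We treat both terms of \eqref{eq:chain} at once. In the \emph{joint case}, $a$ ranges over $\{s,t\}$, the data are $D=(D_s^m,D_t^n)$, and $k=2d-j$. In the \emph{source case}, $a=s$ only, $D=D_s^m$, $\bt=\theta_s$ and $k=d$. Write $u=\bt-\bt^*\in\R^k$ and $u_a=\theta_a-\theta_a^*$. Define the positive definite matrix $J$ by
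\[
u^TJu=\sum_a n_a\,u_a^TF_au_a .
\]
There is no cross term between $\theta_{sr}$ and $\theta_{tr}$, so Schur's determinant formula gives
\begin{equation}\label{eq:det}
\det J=\begin{cases}
\det(mI_s)\det(nI_t)\det(m\Delta_s+n\Delta_t)&\text{(joint case)},\\
\det(mI_s)\det(m\Delta_s)&\text{(source case)}.
\end{cases}
\end{equation}
Since $m\Delta_s+n\Delta_t\preceq mn(\Delta_s+\Delta_t)$, in both cases $\det J\le C\prod_an_a^d$.

\begin{lemma}\label{lem:expansion}
Under the hypotheses of Theorem~\ref{thm:main} for the samples involved,
\[
\E\log\frac{P_{\bt^*}(D)}{Q(D)}=\frac12\log\det J-\frac k2\log(2\pi e)-\log\omega(\bt^*)+o(1).
\]
\end{lemma}

\begin{proof}
Change variables to $h=J^{1/2}u$, so that $c\|h\|^2\le\sum_an_a\|u_a\|^2\le C\|h\|^2$. Put
\[
L(h)=\frac{P_{\bt}(D)\,\omega(\bt)}{P_{\bt^*}(D)\,\omega(\bt^*)},\qquad
W=\int L(h)\,dh=\frac{\sqrt{\det J}}{\omega(\bt^*)}\,\frac{Q(D)}{P_{\bt^*}(D)},
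\]
with $L=0$ outside the parameter set. We must show that $\E\log W\to\frac k2\log(2\pi e)$.

\emph{Step 1: local expansion.}
The normalized score $S=J^{-1/2}\nabla\log P_{\bt^*}(D)$ has mean zero and identity covariance. It converges in law to a standard normal vector $\xi\in\R^k$, whatever the ratio $n/m$. Indeed, $S$ is obtained by applying a matrix with orthonormal rows to the stacked standardized score sums of the independent samples. These sums obey the central limit theorem. The matrices lie in a compact set, and each of them maps a standard normal vector to a standard normal vector.

For fixed $K>0$, let
\[
\rho_K=\sup_{\|h\|\le K}\Big|\log L(h)-h^TS+\tfrac12\|h\|^2\Big| .
\]
On this ball, $\|u_a\|\le r_a:=CK/\sqrt{n_a}$. For large samples, Taylor's theorem gives
\begin{align*}
\E\rho_K\le{}&\sup_{\|h\|\le K}\Big|\log\frac{\omega(\bt)}{\omega(\bt^*)}\Big|
+CK^2\sum_a\E\Big\|F_a+\frac1{n_a}\sum_{i=1}^{n_a}H_{\theta_a^*}(Z_a^{(i)})\Big\|\\
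&+CK^2\sum_a\E\sup_{\|\theta-\theta_a^*\|\le r_a}\big\|H_\theta(Z_a)-H_{\theta_a^*}(Z_a)\big\| .
\end{align*}
The three terms vanish by continuity of $\omega$, the $L^1$ law of large numbers and dominated convergence, respectively. Hence $\E\rho_K\to0$.

\emph{Step 2: lower bound.}
The function $G_K(x)=\log\int_{\|h\|\le K}e^{h^Tx-\|h\|^2/2}\,dh$ is continuous, and pairing $h$ with $-h$ shows that $G_K(x)\ge G_K(0)$. As $K\to\infty$, it increases to
\[
G(x)=\tfrac12\|x\|^2+\tfrac k2\log(2\pi)\ge0,\qquad\text{and}\qquad
\E G(S)=\E G(\xi)=\tfrac k2\log(2\pi e).
\]
Since $\log W\ge G_K(S)-\rho_K$, Fatou's lemma for convergence in law gives $\liminf\E\log W\ge\E G_K(\xi)$. By monotone convergence, the right side tends to $\frac k2\log(2\pi e)$ as $K\to\infty$.

\emph{Step 3: upper bound.}
Let $T_K=\int_{\|h\|>K}L(h)\,dh$ and $V=\sum_aV_a$, and fix $\varepsilon\in(0,1]$. Since $W\le e^{G(S)+\rho_K}+T_K$, inequality \eqref{eq:key} with $v=\varepsilon V$ yields
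\begin{equation}\label{eq:upper}
\E\log W\le\tfrac k2\log(2\pi e)+\E\rho_K+C\varepsilon+\E\big[e^{-\varepsilon V}T_K\big].
\end{equation}
A change of measure gives $\E[e^{-\varepsilon V}P_{\bt}(D)/P_{\bt^*}(D)]\le\E_{\bt}e^{-\varepsilon V}$. The samples are independent under $\bt$, so Tonelli's theorem and Lemma~\ref{lem:penalty} give
\begin{equation}\label{eq:tail}
\E\big[e^{-\varepsilon V}T_K\big]\le C\sqrt{\det J}\int_{\|h\|>K}\prod_a\psi_a(\theta_a)\,\omega(\bt)\,d\bt .
\end{equation}
It remains to bound this deterministic integral. Suppose first that each marginal $\omega(\theta_a)$ is bounded near $\theta_a^*$. Fix $\delta\in(0,1]$ so small that $\omega(\theta_a)$ is bounded on $U_a$, and $\omega(\bt)$ is bounded on $U=\{\bt:\theta_a\in U_a\text{ for all }a\}$.

The set $U$ contributes at most $C\int_{\|h\|>K}e^{-c\varepsilon\|h\|^2}dh$ to \eqref{eq:tail}. Outside $U$, use $\sqrt{\det J}\le C\prod_an_a^{d/2}$ together with
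\begin{equation}\label{eq:factors}
\sup_{\theta\notin U_a}n_a^{d/2}\psi_a(\theta)\le n_a^{d/2}e^{-c\varepsilon\delta^2n_a}\to0,\qquad
\int n_a^{d/2}\psi_a(\theta_a)\,\omega(\theta_a)\,d\theta_a\le C\varepsilon^{-d/2}+o(1).
\end{equation}
The second bound comes from a Gaussian integral on $U_a$ and from the first bound off $U_a$. On the region $\{\theta_a\notin U_a\}$, apply the first bound to the factor of sample $a$, and the second to the other factor if there is one. Each such region contributes $o(1)$.

The bound on the target marginal was used only on the region $\{\theta_s\notin U_s\}$. If instead $\log n=o(m)$, then $\psi_t\le1$ shows that this region contributes at most $C(mn)^{d/2}e^{-c\varepsilon\delta^2m}=o(1)$. In either case, \eqref{eq:upper} gives
\[
\limsup\E\log W\le\tfrac k2\log(2\pi e)+C\varepsilon+C\int_{\|h\|>K}e^{-c\varepsilon\|h\|^2}dh .
\]
Let $K\to\infty$, and then $\varepsilon\to0$.
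\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:scalar} and~\ref{thm:main}]
Insert the two cases of Lemma~\ref{lem:expansion} into \eqref{eq:chain}. The dimensions differ by $d-j$, and the ratio of the prior densities is $\omega(\theta_t^*|\theta_s^*)$. By \eqref{eq:det}, the ratio of the determinants is $\det(nI_t)\det(\mathbf I_{j\times j}+\frac nm\Delta_t\Delta_s^{-1})$. This proves Theorem~\ref{thm:main}, of which Theorem~\ref{thm:scalar} is a special case.
\end{proof}

\subsection{Relaxing the Hypotheses}
The proof of the main theorem is complete. This subsection concerns only the role of its hypotheses.

\begin{remark}\label{rem:trace}
Suppose that the score covariances $\Sigma_a$ are finite and positive definite, but possibly different from $F_a$. Lemma~\ref{lem:penalty} is unaffected. The covariance of $S$ stays bounded, and along any subsequence on which it converges, Step~2 applies with $\xi$ normal of the limiting covariance. With Step~3 this gives $\E\log W=\frac k2\log(2\pi)+\frac12\E\|S\|^2+o(1)$, which recovers the trace term of \cite{clarke1990}. In Theorem~\ref{thm:scalar} the constant then shifts by $\frac12(1-\Sigma_t/F_t)$, so the stated constant is correct only if $\Sigma_t=F_t$.
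\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
In either case, let $Q_U$ be the mixture for the prior conditioned on $U$. Let $\omega(U)$ and $\pi_U$ be the prior and posterior masses of $U$, so that $\pi_U$ is $\pi_{st}$ or $\pi_s$. For small $\delta$, the conditioned prior has bounded density and bounded support, and hence bounded marginals. Also, \eqref{eq:localsep} alone yields Lemma~\ref{lem:penalty} for $\theta\in U_a$. The proof of Lemma~\ref{lem:expansion} therefore applies to $Q_U$ without Assumption~\ref{asp:global}, with prior density $\omega(\bt^*)/\omega(U)$ at $\bt^*$. Since $\pi_UQ=\omega(U)Q_U$, the expansion for $Q$ is that of Lemma~\ref{lem:expansion} plus $\E\log\pi_U$. Subtracting the two cases proves \eqref{eq:exact}.

For the last claim, note that $\pi_UW\ge e^{G_1(0)-\rho_1}$ for large samples, and that $\E W\le C\sqrt{\det J}$. Hence $\E[e^{-\rho_1}/\pi_U]\le C\sqrt{\det J}$. With $p=\Pr(\pi_U<\eta)$, Jensen's inequality on the event $\{\pi_U<\eta\}$ gives
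\[
0\le-\E\log\pi_U\le-\log\eta+\E\rho_1+p\log\big(C\sqrt{\det J}/p\big).
\]
The last two terms vanish, by Step~1 and by the bound $\det J\le C\prod_an_a^d$. Finally, let $\eta\uparrow1$.
\end{proof}

\end{document}
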